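\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tF}{{\rm F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mLs}{\mathcal{L}_{\rm S}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\softmax}{softmax}

\title{Two Sweeps of Layer Separation Train Deep Tanh Networks\\ from Subcritical Gaussian Initialization\\ at a Depth-Independent Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

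\begin{document}
\maketitle

\begin{abstract}
We analyze the layer separation algorithm of Liu, Ng and Gu for cross-entropy training of fully connected tanh networks of width $M$. Beyond the first layer, the initial weights are Gaussian with variance $\gamma^2/M$, where $\gamma<1$, and the initial biases are zero. The auxiliary variables are initialized by a forward pass, the trial step sizes are prescribed, and arithmetic is exact. Consider any multiclass distribution whose labels are a function of the input, and any positive target value of the loss. We prove that there is one width at which two sweeps bring the training cross-entropy below the target with high probability, for all sufficiently large depths and sample sizes. No margin or linear separability is required. From the same initialization and on balanced classes, monotone gradient descent with bounded step sizes needs a number of steps exponential in the depth. The main ingredient is an approximation theorem for the initial network: the span of the neurons of any hidden layer retains the $M^{-1/2}$ rate of shallow random features, up to an explicit positive multiplier of the target, with a constant independent of the depth.
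\end{abstract}

\section{Introduction}

Consider the classification problem
\begin{equation}\label{eq:ce}
\min_\theta\ \mL(\theta):=-\frac1N\sum_{n=1}^N\alpha_n^\top\ln\softmax\big(\phi(x_n;\theta)\big),
\end{equation}
where $\phi$ is a fully connected network of depth $L$ and width $M$, and $\alpha_n$ is the one-hot label of $x_n$. Methods with auxiliary variables replace \eqref{eq:ce} by a penalized problem in which the hidden states are additional unknowns, so that weights can be updated by least squares \cite{CW14,Taylor16}. The layer separation method \cite{LGN25,LG25,LNG26} lets the penalty weights depend on the network, which makes the penalized loss control the original one. In \cite{LNG26} it reaches $99.4\%$ training accuracy on a circle classification task with a tanh network of depth $20$ and width $10$, where gradient descent stays at $52.3\%$. The accompanying theory shows that the penalized loss does not increase. It leaves open whether this loss becomes small, and why depth should be harmless.

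Existing guarantees do not settle this question. General results for block coordinate descent give convergence to critical points \cite{Zeng19,XBX22}. Akiyama \cite{Aki25} obtains global minima, but for linearly independent inputs and initial weights with clipped singular values. Linear independence and a special initialization also underlie the result of Chatterjee \cite{Cha22} for gradient descent. For general inputs and Gaussian initialization, the widths in \cite{Du19,ALS19} grow with both $N$ and $L$. A margin condition reduces the dependence on $N$ to a polylogarithm, but a polynomial dependence on $L$ remains \cite{Chen21}. Some dependence on $L$ is unavoidable for gradient descent: even on linear networks, efficient convergence from Gaussian initialization requires a width nearly linear in the depth \cite{Sha19,HXP20}.

We show that layer separation escapes this restriction in a regime where gradients vanish. Let the activation be $\tanh$. Beyond the first layer, let the initial weights be independent $\mathcal N(0,\gamma^2/M)$ with $\gamma<1$, and let the initial biases be zero. Write $h_K(x)\in\R^M$ for the output of the $K$-th hidden layer. Our analysis rests on the following estimate. If $M\ge20/(1-\gamma)$ and $g$ belongs to the random feature space $\mH$ of the first layer, then for every $K$ there is a random vector $v$ with
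\begin{equation}\label{eq:intro}
\sup_x\ \E\big|v^\top h_K(x)-m_K(x)g(x)\big|^2\le\frac{C_\gamma}{M}\|g\|_{\mH}^2 .
\end{equation}
Here $m_K$ is an explicit deterministic function, bounded above and below by positive constants that depend only on $\gamma$.

For $K=1$, \eqref{eq:intro} is the classical Monte Carlo estimate for random features \cite{RR08}. The closest result we know for deep networks is due to Daniely, Frostig and Singer \cite{DFS16}. They treat a variance-preserving initialization by concentration of the feature kernel, and need a width exponential in the depth for smooth bounded activations and quadratic in the depth for ReLU. The precise asymptotics in \cite{SCDL23,BPH23} keep the depth fixed. Kernel concentration cannot be expected when $K\gg M$, since long products of Gaussian matrices are close to rank one \cite{New86}. Nor can one simply invert the nearly linear upper layers. The inverse product grows by a factor of order $\sqrt M/\gamma$ per layer, while the nonlinear terms decay only by about $\gamma^3$. We instead invert along a family of subspaces of dimension about $(1-\gamma)M/2$, transported backward from layer $K$. On these subspaces the amplified nonlinear terms are summable.

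We then apply \eqref{eq:intro} to the algorithm of \cite{LNG26}, with forward-pass initialization of the auxiliary variables, prescribed trial step sizes and exact arithmetic. The update rules are unchanged. If the depth is at least a constant multiple of $\ln M$ and no class is too rare, one sweep gives a training error controlled by a shallow approximation error of the labels, and two sweeps give a correspondingly small cross-entropy (Theorem~\ref{thm:main}). When the labels are a function of the input, this approximation error tends to zero as $M\to\infty$, for any number of classes and any decision boundary. The required width and number of sweeps are then independent of both $L$ and $N$ (Corollary~\ref{cor:main}). To our knowledge, no earlier training guarantee for deep nonlinear networks with independent Gaussian initial weights has this property.

Section~\ref{sec:pre} describes the model, the algorithm and the initialization. Section~\ref{sec:feat} proves \eqref{eq:intro}, and Section~\ref{sec:alg} analyzes the algorithm. Section~\ref{sec:gd} gives the lower bound for gradient descent, and Section~\ref{sec:con} discusses limitations.

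\section{Preliminaries}\label{sec:pre}

Throughout, $\sigma=\tanh$ and $|\cdot|$ is the Euclidean norm. We use the elementary facts
\begin{equation}\label{eq:tanh}
\sigma'=1-\sigma^2,\qquad|\sigma(t)|\le\min\{1,|t|\},\qquad|\sigma(t)-t|\le\min\{|t|,|t|^3/3\}\le t^2/\sqrt3 .
\end{equation}

\subsection{Layer separation model}

Let $X=[x_1\ \cdots\ x_N]\in\R^{d\times N}$ and $A=[\alpha_1\ \cdots\ \alpha_N]\in\R^{J\times N}$, where $J\ge2$ and each $\alpha_n$ is one of the coordinate vectors $e_1,\dots,e_J$. The network is
\[
\phi(x;\theta)=W_L\sigma\big(W_{L-1}\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_{L-1}\big),
\]
with $W_1\in\R^{M\times d}$, $W_2,\dots,W_{L-1}\in\R^{M\times M}$ and $W_L\in\R^{J\times M}$. The loss $\ell(z,\alpha)=-\alpha^\top\ln\softmax(z)$ has gradient $\softmax(z)-\alpha$, whose norm is at most $\sqrt2$. The softmax map is $1$-Lipschitz.

For auxiliary variables $c_1,\dots,c_{L-1}\in\R^{M\times N}$, put
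\[
V_1=X,\qquad V_{l+1}=\sigma(c_l),\qquad E_l=c_l-W_lV_l-b_l\one^\top,\qquad\omega_l=\prod_{j=l+1}^L\|W_j\|_\tF^2 .
\]
Let $\mathcal R\in\R^N$ collect the losses of the columns of $W_LV_L$. With $\Theta=(\theta,c_1,\dots,c_{L-1})$, the model of \cite{LNG26} minimizes
\[
S(\Theta)=|\mathcal R|^2+\sum_{l=1}^{L-1}\omega_l\|E_l\|_\tF^2,\qquad\text{or equivalently}\qquad\mLs(\Theta)=\sqrt{S(\Theta)/N}.
\]
Define $\lambda_1=0$ and $\lambda_{l+1}=\|E_l\|_\tF^2+\lambda_l\|W_l\|_\tF^2$. Then $\sum_{i\le l}\omega_i\|E_i\|_\tF^2=\omega_l\lambda_{l+1}$, and in particular $S=|\mathcal R|^2+\lambda_L\|W_L\|_\tF^2$. Since $\sigma$ is $1$-Lipschitz, telescoping over the layers gives
\begin{equation}\label{eq:tele}
\|\phi(X;\theta)-W_LV_L\|_\tF\le\sum_{l=1}^{L-1}\sqrt{\omega_l}\,\|E_l\|_\tF .
\end{equation}
This inequality and its consequence $\mL\le2\sqrt{L-1}\,\mLs$ are from \cite[Theorem 3.1 and its proof]{LNG26}.

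For $Z=[z_1\ \cdots\ z_N]\in\R^{J\times N}$, let $\Psi(Z)$ have the columns $2\ell(z_n,\alpha_n)(\softmax(z_n)-\alpha_n)$. The gradients that we need are
\begin{align}
\nabla_{W_L}S&=\Psi(W_LV_L)V_L^\top+2\lambda_LW_L,\label{eq:gW}\\
\nabla_{c_{L-1}}S&=\big(W_L^\top\Psi(W_LV_L)\big)\odot\sigma'(c_{L-1})+2\omega_{L-1}E_{L-1},\label{eq:gtop}\\
\nabla_{c_{l-1}}S&=-2\omega_l(W_l^\top E_l)\odot\sigma'(c_{l-1})+2\omega_{l-1}E_{l-1},\qquad2\le l\le L-1,\label{eq:glow}
\end{align}
where $\odot$ is the entrywise product.

\subsection{Algorithm and initialization}

One \emph{sweep} of the algorithm in \cite[Section 3.2]{LNG26} consists of the following updates.
\begin{enumerate}
\item Take a gradient step for $S$ in $W_L$.
\item For $l=L-1,\dots,1$:
\begin{enumerate}
\item take a gradient step for $S$ in $c_l$;
\item replace $W_l$ by any minimizer of $\|c_l-b_l\one^\top-WV_l\|_\tF^2+\lambda_l\|W\|_\tF^2$;
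\item replace $b_l$ by the mean of the columns of $c_l-W_lV_l$.
\end{enumerate}
\end{enumerate}
Each gradient step starts from a trial step size, which is multiplied by a fixed factor in $(0,1)$ until $S$ does not increase. Hence no update increases $S$. All operations are exact. We write $\Theta^k$ and $\theta^k$ for the variables after $k$ sweeps. The initial values and trial step sizes are left open in \cite{LNG26}, and we fix them as follows.

\begin{assumption}\label{ass:init}
Let $0<\gamma<1$. The rows of $[W_1\ b_1]$ have a fixed nondegenerate Gaussian law $\pi$ on $\R^{d+1}$, the entries of $W_2,\dots,W_L$ have law $\mathcal N(0,\gamma^2/M)$, and all of these are independent. Moreover, $b_2=\dots=b_{L-1}=0$, and the $c_l$ are given by the forward pass, so that every $E_l=0$.
\end{assumption}

\begin{assumption}\label{ass:step}
In the first two sweeps, the trial step size is $T/N$ for $W_L$, where $T\ge1$ is a parameter, and $1/(4J)$ for $c_{L-1}$. For $c_l$ with $l\le L-2$ it is any $\tau_l>0$ with $\tau_l\omega_l\le1/16$, where $\omega_l$ has its current value.
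\end{assumption}

\subsection{The shallow approximation error}

Put $\bar x=(x,1)$. Let $\mH$ be the space of functions
\[
g(x)=\int a(w)\,\sigma(w^\top\bar x)\,d\pi(w),\qquad a\in L^2(\pi),
\]
and let $\|g\|_\mH$ be the least $L^2(\pi)$ norm of such an $a$. Then $|g(x)|\le\|g\|_\mH$. For $g\in\mH^J$ put $\|g\|_\mH^2=\sum_j\|g_j\|_\mH^2$.

With $G$ standard normal, let $F(q)=\E\,\sigma(\gamma\sqrt q\,G)^2$ be the variance map of signal propagation \cite{Poole16}. Differentiation and \eqref{eq:tanh} give $0\le F'\le\gamma^2$. Define
\[
q_1(x)=\int\sigma(w^\top\bar x)^2d\pi(w),\qquad q_l=F(q_{l-1}),\qquad m_K=\prod_{l=2}^K(1-q_l),\qquad m=\lim_{K\to\infty}m_K .
\]
Since $0\le q_l\le\gamma^{2(l-1)}$,
\begin{equation}\label{eq:m}
0<\prod_{j\ge1}(1-\gamma^{2j})\le m\le m_K\le1,\qquad m_K-m\le\frac{\gamma^{2K}}{1-\gamma^2}.
\end{equation}
For a distribution $\mD$ of labeled points, define
\[
\mE_\mD(M)=\inf_{g\in\mH^J}\Big\{\int|\alpha-m(x)g(x)|^2\,d\mD(x,\alpha)+\frac1M\|g\|_\mH^2\Big\}.
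\]
We write $\mE(M)$ when $\mD$ is the empirical distribution of the training set. This quantity does not involve the depth.

\begin{lemma}\label{lem:E}
We always have $\mE_\mD(M)\ge1/(M+1)$. If $\alpha$ is a measurable function of $x$ under $\mD$, then $\mE_\mD(M)\to0$ as $M\to\infty$.
\end{lemma}

\begin{proof}
If $\|g\|_\mH=t$, the expression in braces is at least $(1-t)_+^2+t^2/M\ge1/(M+1)$.

For the second claim, let $\mD_x$ be the law of $x$ and let $f\in L^2(\mD_x)$ be orthogonal to $\mH$. The bounded continuous function $w\mapsto\int f(x)\sigma(w^\top\bar x)\,d\mD_x$ is orthogonal to $L^2(\pi)$, so it vanishes everywhere. For a bounded nonconstant activation, the functions $\sigma(w^\top\bar x)$ span a dense subspace of $L^2$ of any finite measure \cite{Hor91}. Hence $f=0$, and $\mH$ is dense. By \eqref{eq:m} the function $\alpha/m$ is bounded, so the integral can be made arbitrarily small by a fixed $g$. Now let $M\to\infty$.
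\end{proof}

\section{Features of a deep random network}\label{sec:feat}

In this section the weights follow Assumption~\ref{ass:init}, $M\ge20/(1-\gamma)$, and $C_\gamma$ denotes constants depending only on $\gamma$. Fix a hidden layer $K$. For $x\in\R^d$ write
\[
h_1=\sigma(W_1x+b_1),\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l)\quad(2\le l\le K).
\]
These vectors are nonzero almost surely. Let $\hat q_l=|h_l|^2/M$ and $s_l^2=\gamma^2\hat q_{l-1}$. Then $z_l=s_lG_l$, where $G_2,\dots,G_K$ are independent standard Gaussian vectors in $\R^M$, independent of the first layer. By \eqref{eq:tanh},
\begin{equation}\label{eq:Y}
\hat q_l\le\frac{|z_l|^2}M\le Y_l:=\prod_{j=2}^l\frac{\gamma^2|G_j|^2}M .
\end{equation}
The second and fourth moments of $|G_j|^2/M$ are $1+2/M\le\gamma^{-2}$ and $(1+2/M)(1+4/M)(1+6/M)\le e^{12/M}$. Therefore
\begin{equation}\label{eq:mom}
\|s_l^2\|_{L^2}\le\gamma^l,\qquad(\E Y_l^4)^{1/2}\le\big(\gamma^4e^{6/M}\big)^{l-1}.
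\end{equation}
We split each activation into a part parallel to its input and an orthogonal remainder:
\begin{equation}\label{eq:split}
h_l=\mu_lz_l+\nu_l,\qquad\mu_l=\frac{z_l^\top\sigma(z_l)}{|z_l|^2}\in[0,1],\qquad\nu_l\perp z_l .
\end{equation}
The first lemma shows that the product of the scalar factors is nearly deterministic.

\begin{lemma}\label{lem:mult}
For every $x$, we have $\big\|\prod_{l=2}^K\mu_l-m_K(x)\big\|_{L^2}\le C_\gamma M^{-1/2}$.
\end{lemma}

\begin{proof}
Given the layers below $l$, the variable $\hat q_l$ has mean $F(\hat q_{l-1})$ and variance at most $3s_l^4/M$. By \eqref{eq:mom},
\[
\|\hat q_l-q_l\|_{L^2}\le\gamma^2\|\hat q_{l-1}-q_{l-1}\|_{L^2}+\sqrt3\,\gamma^lM^{-1/2}.
\]
Since $\|\hat q_1-q_1\|_{L^2}\le M^{-1/2}$, induction gives $\|\hat q_l-q_l\|_{L^2}\le C_\gamma\gamma^lM^{-1/2}$.

Next,
\[
1-F(\hat q_{l-1})-\mu_l=\frac1{|G_l|^2}\sum_{i=1}^M\zeta_i,\qquad
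\zeta_i=G_{l,i}^2-\frac{G_{l,i}\,\sigma(s_lG_{l,i})}{s_l}-F(\hat q_{l-1})G_{l,i}^2 .
\]
Condition again on the layers below $l$. The $\zeta_i$ are independent. They have mean zero, because Gaussian integration by parts gives $\E[G\sigma(s_lG)]/s_l=\E\sigma'(s_lG)=1-F(\hat q_{l-1})$. They also satisfy $|\zeta_i|\le s_l^2(G_{l,i}^4/3+G_{l,i}^2)$. Thus $\sum_i\zeta_i$ has conditional fourth moment $O(M^2s_l^8)$, while $\E|G_l|^{-8}=O(M^{-4})$ because $M\ge20$. The Cauchy--Schwarz inequality and \eqref{eq:mom} yield
\[
\|1-F(\hat q_{l-1})-\mu_l\|_{L^2}\le C_\gamma\gamma^lM^{-1/2}.
\]
With the first part of the proof and $0\le F'\le1$, this gives $\|\mu_l-(1-q_l)\|_{L^2}\le C_\gamma\gamma^lM^{-1/2}$. All factors lie in $[0,1]$, so the difference of the two products is at most the sum of these differences.
\end{proof}

The second lemma inverts the weight matrices with controlled growth. Transporting an orthonormal frame through Gaussian matrices is a classical device for computing Lyapunov exponents \cite{New86}. Here we transport it backward. Set
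\begin{equation}\label{eq:r}
r=\lceil(1-\gamma)M/2\rceil,\qquad\text{so that}\qquad\frac Mr\le\frac2{1-\gamma},\quad r+9\le(1-\gamma)M .
\end{equation}
Let $\E_1$ denote conditional expectation given the first layer.

\begin{lemma}\label{lem:frame}
Let $u\in\R^M$ be a function of the first layer. After enlarging the probability space, there are random vectors $v_1,\dots,v_K$, not depending on $x$, such that $W_l^\top v_l=v_{l-1}$ for $2\le l\le K$ and the following hold.
\begin{enumerate}
\item[(i)] $v_1=(M/r)Pu$, where $P$ is the orthogonal projector onto a uniformly distributed $r$-dimensional subspace independent of the first layer.
\item[(ii)] $\displaystyle(\E_1|v_l|^4)^{1/2}\le\frac{M^2}{r^2}|u|^2\Big(\frac M{\gamma^2(M-r-3)}\Big)^{l-1}$.
\item[(iii)] For $l\ge2$, every $x$ and every fixed orthogonal matrix $O$, the pairs $(Ov_l,Oz_l)$ and $(v_l,z_l)$ have the same law.
\end{enumerate}
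\end{lemma}

\begin{proof}
Let $U_K$ be a uniformly distributed $M\times r$ matrix with orthonormal columns, independent of the network. For $l=K,\dots,2$, define $U_{l-1}$ and a positive definite $R_l$ by the polar decomposition
\[
W_l^\top U_l=U_{l-1}R_l .
\]
Given $U_K,W_K,\dots,W_{l+1}$, the left side has independent $\mathcal N(0,\gamma^2/M)$ entries. By rotation invariance its polar factors are independent and $U_{l-1}$ is uniform. Moreover, $MR_l^2/\gamma^2$ is a standard $r\times r$ Wishart matrix with $M$ degrees of freedom. Consequently $U_1,R_2,\dots,R_K$ and the first layer are mutually independent. Put
\[
y_1=\frac MrU_1^\top u,\qquad y_l=R_l^{-1}y_{l-1},\qquad v_l=U_ly_l .
\]
Then $W_l^\top v_l=v_{l-1}$, and (i) holds with $P=U_1U_1^\top$.

For such a Wishart matrix $\Sigma$ and a fixed $y\ne0$, the ratio $|y|^2/(y^\top\Sigma^{-1}y)$ has the law $\chi^2_{M-r+1}$ \cite[Section 3.2]{Mui82}. Its inverse second moment is $1/((M-r-1)(M-r-3))$. Since $R_l$ is independent of $y_{l-1}$ and the first layer,
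\[
\E_1|y_l|^4\le\Big(\frac M{\gamma^2(M-r-3)}\Big)^2\E_1|y_{l-1}|^4 .
\]
As $|v_l|=|y_l|$ and $|y_1|\le(M/r)|u|$, this proves (ii).

Finally, $(v_l,z_l)$ is a function of $U_l$ and the first $l$ layers, and $U_l$ is uniform and independent of those layers. Replacing $(W_l,U_l)$ by $(OW_l,OU_l)$ therefore preserves their joint law. It leaves $W_l^\top U_l$ unchanged, and hence also $y_l$. It sends $(v_l,z_l)$ to $(Ov_l,Oz_l)$, which proves (iii).
\end{proof}

\begin{theorem}\label{thm:span}
Suppose Assumption~\ref{ass:init} holds and $M\ge20/(1-\gamma)$. For every hidden layer $K$ and every $g\in\mH$, there is a random vector $v\in\R^M$, not depending on $x$, such that
\[
\E\big|v^\top h_K(x)-m_K(x)g(x)\big|^2\le\frac{C_\gamma}M\|g\|_\mH^2\qquad\text{for all }x\in\R^d .
\]
The constant depends only on $\gamma$.
\end{theorem}

\begin{proof}
Let $a$ represent $g$ with least norm, let $w_1,\dots,w_M$ be the rows of $[W_1\ b_1]$, and put $u_i=a(w_i)/M$. Then
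\begin{equation}\label{eq:mc}
\E|u|^2=\frac{\|g\|_\mH^2}M,\qquad\E|u^\top h_1-g(x)|^2\le\frac{\|g\|_\mH^2}M .
\end{equation}
Take $v_1,\dots,v_K$ from Lemma~\ref{lem:frame} and set $v=v_K$. By \eqref{eq:split} and $W_l^\top v_l=v_{l-1}$,
\[
v_l^\top h_l=\mu_l\,v_{l-1}^\top h_{l-1}+v_l^\top\nu_l .
\]
Since $0\le\mu_l\le1$, iteration gives
\begin{equation}\label{eq:three}
|v^\top h_K-m_Kg|\le|v_1^\top h_1-g|+\|g\|_\mH\Big|\prod_{l=2}^K\mu_l-m_K\Big|+\sum_{l=2}^K|v_l^\top\nu_l| .
\end{equation}
Lemma~\ref{lem:mult} bounds the second term.

For the first term, $\E P=(r/M)I$ implies $\E_1[v_1^\top h_1]=u^\top h_1$. For a unit vector $e$, the variable $e^\top Pe$ has a beta law with variance $2r(M-r)/(M^2(M+2))\le1/(2M)$. By polarization, the same variance bound holds for $e^\top Pe'$ with any two unit vectors. Using $|h_1|^2\le M$, we obtain
\[
\E_1|v_1^\top h_1-u^\top h_1|^2\le\frac{M^2}{2r^2}|u|^2 .
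\]
By \eqref{eq:r} and \eqref{eq:mc}, the first term of \eqref{eq:three} has $L^2$ norm at most $C_\gamma\|g\|_\mH M^{-1/2}$.

For the sum, condition on the Gram matrix of $(v_l,z_l)$. By Lemma~\ref{lem:frame}(iii), $z_l$ is then uniform on a sphere. Given also $z_l$, the component of $v_l$ orthogonal to $z_l$ is uniform on a sphere in $z_l^\perp$. The vector $\nu_l$ is a function of $z_l$ lying in $z_l^\perp$, and \eqref{eq:tanh} gives
\[
|\nu_l|^2\le|\sigma(z_l)-z_l|^2\le\frac13\sum_iz_{l,i}^4 .
\]
The spherical mean of the right side is $|z_l|^4/(M+2)$. With \eqref{eq:Y},
\[
\E(v_l^\top\nu_l)^2\le\E\frac{|v_l|^2|z_l|^4}{(M-1)(M+2)}\le\E\big[|v_l|^2Y_l^2\big].
\]
The variable $Y_l$ is independent of the first layer. The conditional Cauchy--Schwarz inequality, \eqref{eq:mom} and Lemma~\ref{lem:frame}(ii) give
\[
\E(v_l^\top\nu_l)^2\le\frac{M^2}{r^2}\,\E|u|^2\,\Big(\frac{\gamma^2e^{6/M}}{1-(r+3)/M}\Big)^{l-1}\le\frac{4\gamma^{l-1}}{(1-\gamma)^2}\,\frac{\|g\|_\mH^2}M .
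\]
The last step uses $e^{-6/M}(1-(r+3)/M)\ge1-(r+9)/M\ge\gamma$. The square roots of these bounds form a convergent geometric series. Minkowski's inequality in \eqref{eq:three} completes the proof.
\end{proof}

\section{Analysis of the algorithm}\label{sec:alg}

\subsection{Consistency without a depth factor}

The bound $\mL\le2\sqrt{L-1}\,\mLs$ would bring the depth back into the required width. We first show that this factor is absent at the end of the first two sweeps, because the weighted residuals decay geometrically away from the output. The argument is deterministic.

\begin{lemma}\label{lem:cons}
Suppose every $E_l=0$ initially and Assumption~\ref{ass:step} holds.
\begin{enumerate}
\item[(i)] After the first sweep, $\|\phi(X;\theta^1)-W_LV_L\|_\tF\le2\sqrt{\lambda_L}\,\|W_L\|_\tF$.
\item[(ii)] If $S_*$ is the value of $S$ just after the update of $W_L$ in the second sweep, then $\mL(\theta^2)\le10\sqrt{S_*/N}$.
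\end{enumerate}
\end{lemma}

\begin{proof}
For the current variables put $\xi_l=\sqrt{\omega_l}\,\|E_l\|_\tF$ and $\Lambda_l=(\xi_1^2+\dots+\xi_l^2)^{1/2}$. Then $\Lambda_{l-1}=\sqrt{\omega_l\lambda_l}\,\|W_l\|_\tF$. We use two observations.
\begin{enumerate}
\item[(a)] Once $c_l$ has been updated, the rest of that sweep leaves $\mathcal R$ and all $\xi_i$ with $i>l$ unchanged. It therefore does not increase $\Lambda_l$.
\item[(b)] For $2\le l\le L-1$, let $\Delta$ be the increment of $c_{l-1}$ in its gradient step. This step changes each of $\xi_l$ and $\Lambda_{l-1}$ by at most $\sqrt{\omega_{l-1}}\,\|\Delta\|_\tF$. By \eqref{eq:glow} and $\omega_{l-1}=\omega_l\|W_l\|_\tF^2$,
\[
\sqrt{\omega_{l-1}}\,\|\Delta\|_\tF\le2\tau_{l-1}\omega_{l-1}(\xi_l+\xi_{l-1})\le\tfrac18(\xi_l+\xi_{l-1}),
\]
with the right side evaluated before the step.
\end{enumerate}

In the first sweep, $\Lambda_{l-1}=0$ just before $c_{l-1}$ is updated. Let $\xi$ be the value of $\xi_l$ at that moment. By (b), after the update we have $\Lambda_{l-1}\le\xi/8$ and $\xi_l\ge7\xi/8$. By (a), the inequality $\Lambda_{l-1}\le\xi_l/7$ persists to the end of the sweep. Hence $\sum_l\xi_l\le\frac76\Lambda_{L-1}$, and \eqref{eq:tele} gives (i).

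At the end of the first sweep we also have
\begin{equation}\label{eq:ratio}
\sqrt{\lambda_l}\,\|W_l\|_\tF\le\tfrac17\|E_l\|_\tF,\qquad2\le l\le L-1 .
\end{equation}
If $\omega_l>0$, this follows by division. If $\omega_l=0$, the gradients in $c_i$ vanish for $i<l$ and the least-squares steps keep $E_i=0$, so $\lambda_l=0$.

In the second sweep, let $B_l$ be the larger of the values of $\Lambda_l$ just before and just after the update of $c_l$. Then $B_{L-1}\le\sqrt{S_*}$. Let $l\ge2$. Before this update, the variables of index at most $l$ have not changed since the first sweep, so \eqref{eq:ratio} gives $\Lambda_{l-1}\le B_l/7$. The update of $c_l$ does not affect $\Lambda_{l-1}$. If $\lambda_l>0$, the next update replaces $W_l$ by
\[
W_l^+=(W_lV_l+E_l)V_l^\top(V_lV_l^\top+\lambda_lI)^{-1}.
\]
The singular value decomposition of $V_l$ shows that $\|W_l^+\|_\tF\le\|W_l\|_\tF+\|E_l\|_\tF/(2\sqrt{\lambda_l})$. Thus $\Lambda_{l-1}\le(\frac17+\frac12)B_l$ after this update, and the same bound is trivial if $\lambda_l=0$. The bias update leaves $\Lambda_{l-1}$ unchanged. By (a), we then have $\xi_l+\xi_{l-1}\le\sqrt2B_l$, so (b) yields
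\[
B_{l-1}\le\Big(\frac17+\frac12+\frac{\sqrt2}8\Big)B_l\le\frac56B_l .
\]
At the end of the sweep, $\xi_l\le B_l$ by (a), and hence $\sum_l\xi_l\le6\sqrt{S_*}$. By \eqref{eq:tele} and the Lipschitz continuity of $\ell$,
\[
\sqrt N\,\mL(\theta^2)\le|\mathcal R|+\sqrt2\sum_l\xi_l\le(1+6\sqrt2)\sqrt{S_*}.\qedhere
\]
\end{proof}

\subsection{The first two sweeps}

For a matrix $Z$ whose columns are indexed by the samples, write $\|Z\|_N=\|Z\|_\tF/\sqrt N$. Let $W$ and $c$ be the initial values of $W_L$ and $c_{L-1}$. Let $\Pi\in\R^{N\times N}$ be the orthogonal projector onto the row space of the initial $V_{L-1}$. We assume that
\begin{equation}\label{eq:size}
M\ge\frac{20}{1-\gamma},\qquad L\ge2+\frac{2\ln M}{\ln(1/\gamma)} .
\end{equation}
There is no upper bound on $L$.

\begin{lemma}\label{lem:event}
Suppose Assumption~\ref{ass:init} and \eqref{eq:size} hold, and let $0<\varepsilon\le1$. There is a constant $C=C(\gamma,J)$ such that, with probability at least $1-C\mE(M)/\varepsilon^2$,
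\begin{equation}\label{eq:event}
\|A-A\Pi\|_N\le\varepsilon,\quad\|c\|_N\le\varepsilon^2,\quad\|WW^\top-\gamma^2I\|_\tF\le\varepsilon,\quad\sum_{i=1}^M|W(:,i)|^4\le\varepsilon^2 .
\end{equation}
\end{lemma}

\begin{proof}
The columns of $V_{L-1}$ are $h_{L-2}(x_n)$, and \eqref{eq:size} gives $\gamma^{L-2}\le M^{-2}$. Apply Theorem~\ref{thm:span} with $K=L-2$ to each component of $g\in\mH^J$, and replace $m_K$ by $m$ using \eqref{eq:m}. Taking the infimum over $g$ gives $\E\|A-A\Pi\|_N^2\le C\mE(M)$.

By \eqref{eq:Y}, $\E\|c\|_N^2\le M\gamma^{2(L-2)}\le M^{-3}$, so $\E\|c\|_N\le1/M$. Direct computation gives
\[
\E\|WW^\top-\gamma^2I\|_\tF^2=\frac{J(J+1)\gamma^4}M,\qquad\E\sum_i|W(:,i)|^4=\frac{J(J+2)\gamma^4}M .
\]
Markov's inequality and the bound $1/M\le2\mE(M)$ from Lemma~\ref{lem:E} finish the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:init} and \ref{ass:step} and condition \eqref{eq:size} hold, and every class contains at least a fraction $p_0>0$ of the training set. There are constants $C,\kappa>0$, depending only on $\gamma$, $J$ and $p_0$, with the following property. If $0<\varepsilon\le1$ and $1\le T\le1/\varepsilon$, then with probability at least $1-C\mE(M)/\varepsilon^2$ over the initialization:
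\begin{enumerate}
\item[(i)] the network $\theta^1$ misclassifies at most a fraction $C\varepsilon^2$ of the training set;
\item[(ii)] $\mL(\theta^2)\le C(e^{-\kappa T}+T\varepsilon)$;
\item[(iii)] $\mLs(\Theta^k)\le C(e^{-\kappa T}+T\varepsilon)$ for every $k\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event \eqref{eq:event}. Implied constants depend only on $\gamma$, $J$ and $p_0$. Error terms are measured in $\|\cdot\|_N$ for matrices whose columns are indexed by the samples, and in $\|\cdot\|_\tF$ otherwise. We use $\|BZ\|_N\le\|B\|_\tF\|Z\|_N$ and $\|ZZ'^\top\|_\tF\le N\|Z\|_N\|Z'\|_N$ throughout.

By \eqref{eq:event}, $\|W\|_\tF^2=J\gamma^2+O(\varepsilon)$ and $S(\Theta^0)=O(N)$. If $\varepsilon$ exceeds a fixed positive constant, all three claims follow from monotonicity and Lemma~\ref{lem:cons} after enlarging $C$. We may therefore assume that $\varepsilon$ is small.

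Let $\bar A=(I-J^{-1}\one\one^\top)A$. For $t\ge0$, every column of $t\bar A$ has loss
\[
\ell_*(t)=\ln\big(1+(J-1)e^{-t}\big)\le\ln J,
\]
and $\Psi(t\bar A)=-\psi(t)\bar A$ with $\psi(t)=2J\ell_*(t)/(e^t+J-1)>0$. The Lipschitz bounds for $\ell$ and softmax give, for every $Z$,
\begin{equation}\label{eq:Psi}
\|\Psi(Z)+\psi(t)\bar A\|_N\le(4+2\ln J)\,\|Z-t\bar A\|_N .
\end{equation}

\emph{Step 1: the first update of $W_L$.} Here $\lambda_L=0$ and $\|V_L\|_N\le\varepsilon^2$. By \eqref{eq:gW} and \eqref{eq:Psi}, the gradient has norm $O(N\varepsilon^2)$. The step size is at most $T/N$, so the new output matrix is
\[
W'=W+O(T\varepsilon^2)=W+O(\varepsilon).
\]
At this point $S/N=\ln^2J+O(\varepsilon)$.

\emph{Step 2: the first update of $c_{L-1}$.} Put $\beta=\ln J/(2J)<1$ and $t=\beta\gamma^2$. Since $\psi(0)=2\ln J$, \eqref{eq:Psi} gives
\[
W'^\top\Psi(W'\sigma(c))=-2(\ln J)\,W^\top\bar A+O(\varepsilon).
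\]
The entries in row $i$ of $W^\top\bar A$ are bounded by $|W(:,i)|\le1$, and $|1-\sigma'(c)|\le|c|$ entrywise. By \eqref{eq:gtop}, the trial point with step size $1/(4J)$ is therefore
\begin{equation}\label{eq:cnew}
c'=\beta W^\top\bar A+O(\varepsilon).
\end{equation}
By \eqref{eq:tanh} and the last two inequalities in \eqref{eq:event},
\begin{equation}\label{eq:logit}
\sigma(c')=\beta W^\top\bar A+O(\varepsilon),\qquad W'\sigma(c')=t\bar A+O(\varepsilon).
\end{equation}
At the trial point, $E_{L-1}=c'-c$ and all other residuals vanish. Since $\|W^\top\bar A\|_N^2=\gamma^2(1-1/J)+O(\varepsilon)$, the trial value is
\[
S/N=\ell_*(t)^2+(J-1)t^2+O(\varepsilon).
\]
From $\ell_*'(0)=-(J-1)/J$, $\ell_*''\le1/4$ and $t<1$, we get $\ell_*(t)\le\ln J-\frac{3(J-1)}{4J}t$. Using $\ell_*(t)^2\le\ell_*(t)\ln J$ and $t<\beta$, we conclude that
\[
\ell_*(t)^2+(J-1)t^2\le\ln^2J-\tfrac12(J-1)\beta t .
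\]
For small $\varepsilon$, the trial point is accepted.

\emph{Step 3: the rest of the first sweep.} When $W_{L-1}$ is updated, $\lambda_{L-1}=0$, $b_{L-1}=0$, and $V_{L-1}$ has its initial value. The update is an ordinary least-squares fit. By \eqref{eq:cnew} and \eqref{eq:event}, it leaves the residual
\[
E_{L-1}=c'(I-\Pi)=\beta W^\top\bar A(I-\Pi)+O(\varepsilon)=O(\varepsilon).
\]
The remaining updates of the sweep do not change $W_L$ or $\mathcal R$, and they do not increase $S$. Since $W'\ne0$, they do not increase $\lambda_L$. At the end of the sweep,
\begin{equation}\label{eq:lam}
W_L=W',\qquad c_{L-1}=c',\qquad\lambda_L=O(N\varepsilon^2).
\end{equation}
Lemma~\ref{lem:cons}(i) and \eqref{eq:logit} give $\phi(X;\theta^1)=t\bar A+O(\varepsilon)$. The output at a misclassified or tied sample is at distance at least $t/\sqrt2$ from the corresponding column of $t\bar A$. This proves (i).

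\emph{Step 4: the second update of $W_L$.} Let $Q=\bar A\bar A^\top/N$. By \eqref{eq:gW}, \eqref{eq:Psi}, \eqref{eq:logit} and \eqref{eq:lam},
\[
\frac1N\nabla_{W_L}S=-\beta\psi(t)\,QW+O(\varepsilon).
\]
The trial point $W''$ therefore satisfies $\|W''\|_\tF=O(T)$ and
\begin{equation}\label{eq:trial}
W''\sigma(c')=t\big(I+T\beta\psi(t)Q\big)\bar A+O(T\varepsilon).
\end{equation}
Write $\bar e_j=e_j-J^{-1}\one$ and let $p_j$ be the fraction of samples in class $j$. Then $Q=\sum_jp_j\bar e_j\bar e_j^\top$. For $i\ne j$,
\[
(e_j-e_i)^\top Q\bar e_j=p_j\Big(1-\frac1J\Big)+\frac{p_i}J\ge p_0 .
\]
In each column of the main term of \eqref{eq:trial}, the correct entry thus exceeds every other entry by at least $\kappa T$, where $\kappa=t\beta\psi(t)p_0$. Each such column has loss at most $(J-1)e^{-\kappa T}$. At the trial point, \eqref{eq:lam} and \eqref{eq:trial} give
\[
\sqrt{S/N}\le\frac{|\mathcal R|}{\sqrt N}+\|W''\|_\tF\sqrt{\lambda_L/N}\le C(e^{-\kappa T}+T\varepsilon).
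\]
If the trial point is accepted, this bounds $\sqrt{S_*/N}$. If it is rejected, the current value of $S$ is already smaller than the trial value, and the same bound holds. Now (ii) follows from Lemma~\ref{lem:cons}(ii), and (iii) follows from monotonicity.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\mD$ be any distribution on $\R^d\times\{e_1,\dots,e_J\}$ under which the label is a measurable function of the input and every class has positive probability. Fix $\gamma\in(0,1)$, $\pi$, and $\eta,\delta\in(0,1)$. There are $M$, $T$, $L_0$ and $N_0$ such that the following holds for all $L\ge L_0$ and $N\ge N_0$. For $N$ independent samples from $\mD$, under Assumptions~\ref{ass:init} and \ref{ass:step},
\[
\mathbb P\big(\mL(\theta^2)\le\eta\big)\ge1-\delta .
\]
\end{corollary}

\begin{proof}
Let $p_0$ be half the smallest class probability. For $N\ge N_0$, all class fractions are at least $p_0$ with probability at least $1-\delta/2$. Choose $T\ge1$ and then $\varepsilon\le1/T$ such that $C(e^{-\kappa T}+T\varepsilon)\le\eta$. The mean of $\mE(M)$ over the sample is at most $\mE_\mD(M)$. By Lemma~\ref{lem:E}, we can choose $M\ge20/(1-\gamma)$ with $C\mE_\mD(M)/\varepsilon^2\le\delta/2$. Take $L_0$ from \eqref{eq:size} and apply Theorem~\ref{thm:main} conditionally on the sample.
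\end{proof}

\begin{remark}
The corollary covers the distributions of the circle and interface tasks in \cite{LNG26}, which are not linearly separable. The width depends on the task through the decay of $\mE_\mD$, which can be slow. If $\alpha_n=m(x_n)g(x_n)$ for some $g\in\mH^J$, then $\mE(M)\le\|g\|_\mH^2/M$. For small $\varepsilon$, the choice $T=\kappa^{-1}\ln(1/\varepsilon)$ then gives $\mL(\theta^2)=O(\varepsilon\ln(1/\varepsilon))$ with probability at least $1-\delta$, at a width of order $\|g\|_\mH^2/(\delta\varepsilon^2)$.
\end{remark}

\section{Comparison with gradient descent}\label{sec:gd}

We finally verify that the same initialization is hard for gradient descent. The argument follows the scheme used for linear networks in \cite{Sha19,HXP20}: the loss is nearly constant on a sublevel set that takes exponential time to leave.

\begin{proposition}\label{prop:gd}
Fix $\gamma$, $\pi$, $M$ and a training set whose classes have equal size. Let $\vartheta_0$ be the initial weights and biases of Assumption~\ref{ass:init}. With probability tending to one as $L\to\infty$, every sequence $\vartheta_{k+1}=\vartheta_k-\eta_k\nabla\mL(\vartheta_k)$ with $\eta_k\ge0$ and nonincreasing loss satisfies
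\[
\mL(\vartheta_k)\ge\ln J-2\gamma^{L/3}\qquad\text{whenever}\qquad\sum_{i<k}\eta_i\le\gamma^{-L/8}.
\]
\end{proposition}

\begin{proof}
All estimates below are for large $L$, and $\|\cdot\|$ is the operator norm. Put $K=\lceil\sqrt L\rceil$. Let $W_l^0$ denote the initial weights, and let $\Phi_{j,i}=W_j^0\cdots W_{i+1}^0$, with $\Phi_{i,i}=I$. We have $\E\|\Phi_{j,i}\|_\tF^2\le\max\{M,J\}\gamma^{2(j-i)}$ and $\E|h_K(x_n)|^2\le M\gamma^{2(K-1)}$. By Markov's inequality and a union bound, with probability tending to one,
\[
\|W_1^0\|\le L,\qquad\|\Phi_{j,i}\|\le L^2\gamma^{j-i}\quad(1\le i\le j\le L),\qquad\max_n|h_K(x_n)|\le L\gamma^K .
\]
Let $\mathcal B$ be the parameter ball of radius $\rho=e^{-L^{2/3}}$ around $\vartheta_0$. On $\mathcal B$, every weight matrix has norm at most $2L^2$. Thus $h_K(x_n)$ is Lipschitz in the parameters with constant $e^{O(\sqrt L\ln L)}$, and $|h_K(x_n)|\le L^{-8}$ throughout $\mathcal B$.

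Define norms $|u|_l=\max_{l\le j\le L-1}\gamma^{l-j}|\Phi_{j,l}u|$. They satisfy
\[
|u|\le|u|_l\le L^2|u|,\qquad|W_l^0u|_l\le\gamma|u|_{l-1}.
\]
For parameters in $\mathcal B$ and $K<l<L$, consider $f_l(u)=\sigma(W_lu+b_l)$ on the convex set $\{|u|_{l-1}\le L^{-6}\}$. There $|W_lu+b_l|\le3L^{-4}$, so the Jacobian of $f_l$ differs from $W_l^0$ by at most $18L^{-6}+\rho$. Hence $f_l$ is $\sqrt\gamma$-Lipschitz from $|\cdot|_{l-1}$ to $|\cdot|_l$. Since $|f_l(0)|_l\le L^2\rho$, it maps this set into $\{|u|_l\le L^{-6}\}$. It follows that, on $\mathcal B$,
\[
\max_n|\phi(x_n)-\phi(x_1)|\le\gamma^{L/3}.
\]
It also follows that, along each sample, the Jacobian between any two layers has norm at most $e^{O(\sqrt L\ln L)}$. By the chain rule, a second parameter derivative of $\mL$ is a sum of polynomially many terms, each containing at most three such Jacobians and polynomially bounded factors. Thus $\|\nabla^2\mL\|\le H$ on $\mathcal B$, with $H=e^{o(L)}$.

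Jensen's inequality gives $J^{-1}\sum_j\ell(z,e_j)\ge\ln J$ for every $z$. As the classes have equal size, $\mL\ge\ln J-2\gamma^{L/3}$ on $\mathcal B$. At $\vartheta_0$ we have $f_l(0)=0$, so $|\phi(x_n)|\le\gamma^{L/3}$ and $\mL(\vartheta_0)\le\ln J+2\gamma^{L/3}$.

Let $|\vartheta-\vartheta_0|\le\rho/2$ and $\mL(\vartheta)\le\mL(\vartheta_0)$. A move of length $\gamma^{L/6}$ along the negative gradient stays in $\mathcal B$. Taylor's formula gives
\[
\gamma^{L/6}|\nabla\mL(\vartheta)|\le(4+H/2)\gamma^{L/3},
\]
so $|\nabla\mL(\vartheta)|\le\gamma^{L/7}$. By induction, while $\sum_{i<k}\eta_i\le\gamma^{-L/8}$, the iterates stay within $\gamma^{L/56}\le\rho/2$ of $\vartheta_0$. The lower bound on $\mathcal B$ therefore applies to them.
\end{proof}

\section{Conclusion}\label{sec:con}

Under Assumptions~\ref{ass:init} and \ref{ass:step}, and for labels determined by the input, two sweeps of layer separation reach any prescribed positive training loss with high probability at all sufficiently large depths. The width needed depends on neither the depth nor the sample size. The signal in the initial network decays exponentially, but the span of its hidden neurons keeps the approximation rate of a shallow model. The first least-squares update depends only on this span. The adaptive penalty weights then keep the remaining updates of the two sweeps from destroying the fit.

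The result has several limits. It concerns the training loss. The gain comes from a regression on random features, and we show that the updates of the lower layers are harmless, not that they learn better features. The least-squares solution has norm exponential in $L$, so the theorem does not describe fixed-precision arithmetic at arbitrary depth. After the second sweep the depth-independent bound persists for $\mLs$, but for $\mL$ we only have the bound with the factor $2\sqrt{L-1}$. The width-$10$ experiments of \cite{LNG26} lie outside condition \eqref{eq:size}. Extensions to random hidden biases, to the critical variance $\gamma=1$, and to convolutional layers remain open.

\end{document}
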